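# MOMENT POLYTOPES AND THE SUPPORT OF MIXTURE ESTIMATORS IN THE EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Consider a univariate exponential family whose generating measure is not concentrated on the observed values. Let $A_r$ be the set of interior parameters at which the first $r$ moments can be matched by a distribution on those values. We prove that the total number $B$ of connected components of $A_1,A_2,\dots$ bounds the number of interior critical points, with multiplicity, of every gradient function of the mixture likelihood. This implies both parts of Lindsay's sign change theorem and can improve them by an arbitrarily large factor. For the normal family with unit variance the bound has the correct order for every set of observed values. There $B$, the largest support size of the maximum likelihood estimator over all frequencies, and an explicit function of the gaps in the data agree up to absolute constants.

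*Key words and phrases.* Mixture, maximum likelihood, moment space, Rolle's theorem, number of modes.

**1. Introduction.** Suppose a sample takes the distinct values $y_1<\dots<y_K$ with frequencies $n_1,\dots,n_K$, and is modelled by a mixture $f_Q=\int f_\theta\,dQ(\theta)$ of exponential family densities. Lindsay (1983a) showed that the support points of a nonparametric maximum likelihood estimator $\hat Q$ are global maxima of the gradient function. Up to an additive constant this function is

$$F_w(\theta)=\langle w,\mathbf f_\theta\rangle=\sum_{k=1}^K w_kf_\theta(y_k),$$

with $w_k=n_k/f_{\hat Q}(y_k)$. The weights are unknown until $\hat Q$ has been found, so one seeks bounds on the number of zeroes of $F'_w$ which hold for all $w\ge0$.

Two kinds of bound are known. The first uses the individual observations. Put $p_k(x)=(x-y_1)\cdots(x-y_k)$ and $M(\theta)=E_\theta[p_K(X)]$. Lindsay (1983b, Theorem 2.1) proved that, if $M\not\equiv0$, the number of sign changes of $F'_w$ on an interval exceeds that of $M$ by at most $K-1$. He also obtained the bound $k-1$ on intervals where $E_\theta[p_k(X)]$ and $E_\theta[p_{k-1}(X)(X-y_K)]$ have a common sign. Consequences for uniqueness are given there and in Lindsay and Roeder (1993).

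The second kind uses only the range $R=y_K-y_1$ and its position. Polyanskiy and Wu (2020) obtained such bounds by counting complex zeroes. In the normal case their bound is $O(1+R^2)$; see also Dytso, Yagli, Poor and Shamai (2020). Kashyap and Krishnapur (2020) showed that suitable equally spaced points attain this order. Han, Shen and Wu (2026) obtain smaller support sizes for normal mixtures with means restricted to a cube, but those results hold in probability and not for a given data set.

This paper gives a bound which takes account of the whole configuration of the data. It is read off from the way the moment curve of the family enters and leaves the moment polytopes of the observed values (Section 2). It contains Lindsay's theorem (Section 3). When the generating measure has infinite support, it is no larger than any bound on zeroes with multiplicity that uses only an open interval containing the data (Section 4). In the normal family it determines the largest possible support size, up to absolute constants, for every set of observed values (Section 5). Neither of the earlier bounds has this last property, and neither does their minimum.

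**2. The main theorem.** Let $f_\theta(x)=\exp(\theta x-\kappa(\theta))$ be densities with respect to a sigma-finite measure $\nu$ on $\mathbb R$. Let $\Omega$ be the interior of the natural parameter space, assumed nonempty, and let $I\subset\Omega$ be an interval. Write $Y=\{y_1,\dots,y_K\}$. We call $Y$ *unsaturated* if $\nu(\mathbb R\setminus Y)>0$, which is equivalent to $M\not\equiv0$.

For $r\ge1$ let $A_r(Y)$ be the set of $\theta\in\Omega$ for which some probability vector $\pi$ satisfies

$$\sum_k\pi_ky_k^j=E_\theta[X^j],\qquad j=1,\dots,r.$$

These sets decrease with $r$. If $Y$ is unsaturated then $E_\theta[p_K^2]>0$, so $A_{2K}(Y)$ is empty. Writing $\operatorname{comp}$ for the number of connected components, define

$$B(Y;I)=\sum_{r\ge1}\operatorname{comp}\bigl(A_r(Y)\cap I\bigr).\tag{2.1}$$

Let $Z(g;I)$ be the number of zeroes of $g$ in $I$, counted with multiplicity.

THEOREM 2.1. *Let $Y$ be unsaturated.*

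(a) *For every nonzero $w\ge0$,*

$$Z(F'_w;I)\le B(Y;I).$$

*If each set $A_r(Y)\cap I$ is connected or empty, equality holds for some $w$.*

(b) $B(Y;I)\le K-1+Z(M;I)$.

(c) *Let $p$ be a polynomial of degree $k$ with $k$ distinct real roots. If $p\ge0$ on $Y$ and $E_\theta[p(X)]<0$ on $I$, then $B(Y;I)\le k-1$.*

(d) *If $Y'\supset Y$ is finite and unsaturated, then $B(Y;I)\le B(Y';I)$.*

There is a critical point between any two maxima of $F_w$. Hence, whatever the frequencies,

$$\#(\operatorname{supp}\hat Q\cap I)\le\tfrac12\{B(Y;I)+1\}.\tag{2.2}$$

The theorem is proved in the appendix, and we describe the idea here. Differentiating $e^{\kappa}(F_w-c)$ shows that, for any real weights and any constant $c$, the function $F_w-c$ has a zero of order greater than $r$ at $\theta$ if and only if

$$\sum_kw_kf_\theta(y_k)y_k^j=c\,E_\theta[X^j],\qquad j=0,\dots,r.\tag{2.3}$$

Thus $A_r(Y)$ consists of the points at which *some* nonzero $w\ge0$ gives $F'_w$ a zero of order at least $r$.

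Now fix $w$, and let $\tau_r(\theta)$ measure how far $w$ must be moved to produce such a zero at $\theta$. Between two local minima of $\tau_r$ in one component of $A_r$ there is a local maximum. For a suitable polyhedral measure of distance, that maximum is a strict local minimum of $\tau_{r+1}$. So at most one minimum is lost in each component on passing from $r$ to $r+1$, and none is left at $r=2K$.

The repeated use of a Rolle principle follows Lindsay (1983b), who applied it to a chain of Wronskians. Minimizing a polyhedral norm under moment constraints is in the tradition of Markov's moment problem; see Krein and Nudelman (1977).

**3. Relation to the mixture polynomials.** Lindsay calls the functions $E_\theta[p_k(X)]$ mixture polynomials. The sets $A_r$ are determined by the signs of the mixture polynomials of subsets of the data. Put $A_0(Y)=\Omega$.

LEMMA 3.1. (a) *For $1\le r<K$, $\theta\in A_r(Y)$ if and only if $E_\theta[p]\ge0$ for every $p=\pm\prod_{y\in T}(x-y)$, with $T\subset Y$ and $|T|=r$, which is nonnegative on $Y$.*

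(b) *For $r\ge K$, $\theta\in A_r(Y)$ if and only if $\theta\in A_{K-1}(Y)$ and $M$ has a zero of order at least $r-K+1$ at $\theta$.*

PROOF. For $r<K$ the convex hull of the points $(y,\dots,y^r)$, $y\in Y$, has dimension $r$. Each facet contains exactly $r$ of the points, so the inequalities in (a) are the facet inequalities. For (b), division by $p_K$ shows that a distribution on $Y$ which matches $K-1$ moments matches $r$ moments exactly when $E_\theta[X^jp_K(X)]=0$ for $0\le j\le r-K$. Up to the factor $e^\kappa$, these expectations are the derivatives of $e^\kappa M$. □

*Example* 3.1. Take the normal family with mean $\theta$ and variance 1, and $Y=\{-a,0,a\}$. Then

$$A_1=[-a,a],\qquad A_2=\{a|\theta|\le\theta^2+1\le a^2\},\qquad M(\theta)=\theta(\theta^2+3-a^2).$$

The numbers of components of $(A_1,A_2,A_3)$ are $(1,0,0)$ for $a<1$, $(1,1,1)$ for $1<a<\sqrt3$, $(1,1,3)$ for $\sqrt3<a<2$, and $(1,3,1)$ for $a>2$. The higher sets are empty in these four cases.

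Lindsay's theorem counts sign changes, while Theorem 2.1 counts multiplicities. His form follows from ours.

COROLLARY 3.2 (Lindsay). *Let $Y$ be unsaturated, $I$ open, and $w\ge0$ nonzero. If $M$ has $s$ sign changes in $I$, then $F'_w$ has at most $K-1+s$. If $E_\theta[p_k(X)]$ and $E_\theta[p_{k-1}(X)(X-y_K)]$ are both positive or both negative on $I$, then $F'_w$ has at most $k-1$.*

PROOF. The second statement is Theorem 2.1(a) and (c), with $p=p_k$ or $p=(y_K-x)p_{k-1}$.

For the first, recall that $E_\theta[q]$ has at most $\deg q$ zeroes, with multiplicity, unless $q=0$ almost everywhere (Karlin, 1968, page 239). So $s\le K$. Also $\nu$ has more than $s$ support points, since a nonzero sum of $s$ exponentials has fewer than $s$ zeroes. Choose $q\ne0$ of degree at most $s$ such that $E_\theta[q]$ vanishes at the $s$ sign changes. These are then its only zeroes, and they are simple. Choose the sign of $q$ so that $M/E_\theta[q]\ge0$ on $I$. For $\varepsilon>0$ the function

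$$E_\theta[p_K+\varepsilon q]=E_\theta[q]\,\{\varepsilon+M/E_\theta[q]\}$$

has exactly $s$ zeroes in $I$, all simple. For small $\varepsilon$ the polynomial $p_K+\varepsilon q$ has $K$ real roots close to the $y_k$, and moving the $y_k$ to these roots destroys no sign change of $F'_w$. Apply Theorem 2.1(a) and (b) to the moved points. □

**4. The range and the gaps of the data.** In this section $\nu$ has infinite support, so every finite set is unsaturated. For an open set $O\subset\mathbb R$, let $A_r(O)$ be the set of $\theta\in\Omega$ such that $E_\theta[p]>0$ for every nonzero polynomial $p$ of degree at most $r$ which is nonnegative on $O$. The following limiting form of Theorem 2.1(d) is proved in the appendix.

LEMMA 4.1. *$A_r(O)$ is the union of the sets $A_r(N)$ over finite $N\subset O$. If $Y\subset O$, then*

$$B(Y;I)\le\sum_{r\ge1}\operatorname{comp}(A_r(O)\cap I).$$

We use the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1; Krein and Nudelman, 1977, Chapter III). Let $p\ge0$ on $[a,b]$. If $\deg p\le2m$, then $p=q_1^2+(x-a)(b-x)q_2^2$ with $\deg q_1\le m$ and $\deg q_2<m$. If $\deg p\le2m+1$, then $p=(x-a)q_1^2+(b-x)q_2^2$ with both degrees at most $m$.

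THEOREM 4.2. *Let $\nu$ have infinite support and let $Y\subset(a,b)$. Suppose that $Z(F'_w;I)\le L$ for every finite set of points in $(a,b)$ and all nonzero weights $w\ge0$ on it. Then $B(Y;I)\le L$.*

PROOF. Put $O=(a,b)$. By the Markov–Lukács theorem, $A_r(O)$ is an intersection of sets $\{\theta:E_\theta[uq^2]>0\}$, where $u$ is $x-a$, $b-x$ or $(x-a)(b-x)$. Given $\theta_1<\theta<\theta_2$, Descartes' rule for exponential sums provides $c_1,c_2\ge0$, not both zero, with

$$u(x)\{e^{\theta x}-c_1e^{\theta_1x}-c_2e^{\theta_2x}\}\ge0\quad\text{for all }x.$$

Hence each of these sets is an interval, and so is $A_r(O)$. If $B(Y;I)=r\ge1$, Lemma 4.1 now shows that $A_r(N)$ meets $I$ for some finite $N\subset O$. By (2.3), some weights on $N$ produce a zero of order at least $r$ in $I$. Thus $r\le L$. □

The proof of Theorem 3 of Polyanskiy and Wu (2020) gives a bound $L$ of this kind, so Theorem 2.1 refines that bound as well. In addition, $B$ responds to holes inside the range. One hole is enough to control it.

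THEOREM 4.3. *Let $\nu$ have infinite support, let $a<b$, and suppose $[a,b]\cap Y=\emptyset$. Suppose that for each $\theta\in I$ there is a nonzero polynomial $q$ of degree at most $d$, which may depend on $\theta$, such that*

$$E_\theta[(X-a)(X-b)q(X)^2]\le0.$$

*Then $B(Y;I)\le4d+1$.*

PROOF. We may take $I=[\alpha,\beta]$. Put $g(x)=(x-a)(x-b)$ and $\mathcal L_\theta(u)=\int ug\,e^{\theta x}d\nu$. Let $\Delta_m(\theta)$ be the determinant of $[\mathcal L_\theta(x^{i+j})]_{0\le i,j<m}$, with $\Delta_0=1$. Put

$$G_m=\{\theta:\Delta_1(\theta)>0,\dots,\Delta_m(\theta)>0\},\qquad G_0=\Omega.$$

Thus $\theta\in G_m$ means that $\mathcal L_\theta(q^2)>0$ for all nonzero $q$ of degree less than $m$. Let $m(\theta)$ be the largest $m$ with $\theta\in G_m$. By hypothesis $m(\theta)\le d$ on $I$.

Let $O=\mathbb R\setminus[a,b]$. A nonzero polynomial $p$ which is nonnegative on $O$ has even degree, say $2m$, and has the form $q_1^2+gq_2^2$ with $\deg q_2<m$. To see this, rescale $[a,b]$ to $[-1,1]$ and apply the Markov–Lukács theorem to $x^{2m}p(1/x)$. Hence $A_r(O)=G_{\lfloor r/2\rfloor}$, and Lemma 4.1 gives

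$$B(Y;I)\le1+2\sum_{m\ge1}\operatorname{comp}(G_m\cap I).\tag{4.1}$$

We count these components by following the zeroes of orthogonal polynomials. For $\theta\in G_m$ let $q_m$ be the monic polynomial of degree $m$ which is $\mathcal L_\theta$-orthogonal to all lower degrees. Put $h_m=\mathcal L_\theta(q_m^2)=\Delta_{m+1}/\Delta_m$. Orthogonality gives $h_m'=\mathcal L_\theta(xq_m^2)$. By the three-term recurrence, the zeroes of $q_m$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $h_j'/h_j$, $0\le j<m$, and off-diagonal entries $(h_j/h_{j-1})^{1/2}$, $1\le j<m$. Let $z(\theta)$ be the number of zeroes of $q_{m(\theta)}$ to the right of $b$.

Fix $t\in I$ and put $m=m(t)$, so that $h_m(t)\le0$. At $t$ we have $q_m(b)\ne0$. For if $q_m=(x-b)u$, then $\mathcal L_t((x-b)u^2)=0$. Since $g=(x-b)^2+(b-a)(x-b)$, this would give

$$0<\int g^2u^2e^{tx}d\nu=\mathcal L_t(gu^2)=\mathcal L_t(q_m^2)\le0.$$

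By analyticity, on a short open interval on either side of $t$ one of two things happens.

(i) $\Delta_{m+1}\le0$ throughout. Then $m(\theta)=m$ and $z(\theta)=z(t)$ there.

(ii) $\Delta_{m+1}>0$ throughout. Then $\Delta_{m+1}$ has a zero of some finite order $k\ge1$ at $t$. Sylvester's determinant identity, in the form familiar from the Toda lattice, reads

$$\Delta_m\Delta_{m+2}=\Delta_{m+1}\Delta_{m+1}''-(\Delta_{m+1}')^2.$$

The right side is asymptotic to a negative multiple of $(\theta-t)^{2k-2}$, so $m(\theta)=m+1$ near $t$ on this side. As $\theta\to t$, the last diagonal entry of the matrix for $q_{m+1}$ is asymptotic to $k/(\theta-t)$, and the adjacent off-diagonal entry, if any, tends to zero. So $m$ zeroes of $q_{m+1}$ tend to those of $q_m$ at $t$. The remaining zero tends to $+\infty$ if $\theta\downarrow t$ and to $-\infty$ if $\theta\uparrow t$.

It follows that $z$ is a left-continuous step function. It jumps by $+1$ just after each left endpoint of a component of some $G_j$, and nowhere else, and no point is such an endpoint for two values of $j$. Exactly $m(\alpha)$ of the components in (4.1) contain $\alpha$. The sum in (4.1) is therefore $m(\alpha)+z(\beta)-z(\alpha)\le2d$. □

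*Example* 4.1. Take the normal family with variance 1. Suppose $[a,b]$ has length $\delta>0$ and contains no observation, and that $|x-\theta|\le D$ for all $x\in[a,b]$ and $\theta\in I$. Then

$$B(Y;I)\le D^2+16\pi^2/\delta^2.\tag{4.2}$$

To see this, let $j=\lceil D^2/4+4\pi^2/\delta^2\rceil$ and let $\mathrm{He}_j$ be the Hermite polynomial for the standard normal law. The function $u=e^{-x^2/4}\mathrm{He}_j$ satisfies $u''+(j+\frac12-x^2/4)u=0$, and the coefficient exceeds $(2\pi/\delta)^2$ for $|x|\le D$. By Sturm's comparison theorem, $\mathrm{He}_j(x-\theta)$ has two zeroes $x_1,x_2$ in $(a,b)$. Put

$$q(x)=\mathrm{He}_j(x-\theta)/\{(x-x_1)(x-x_2)\}.$$

The $j$-point Gauss quadrature formula is exact for $(x-a)(x-b)q^2$. Only the nodes $x_1,x_2$ contribute, and both contribute negatively. Theorem 4.3 with $d=j-2$ gives (4.2).

**5. Sharpness in the normal family.** In this section the family is normal with mean $\theta$ and variance 1, and $\varphi$ is the standard normal density. After rescaling the weights, the functions $F_w$ are the convolutions $\sigma*\varphi$ with $\sigma$ a nonnegative measure on $Y$. Let $m^*(Y)$ be the largest number of support points of $\hat Q$ over all positive integer frequencies $n_1,\dots,n_K$.

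Consider the dyadic intervals $J=[i\ell,(i+1)\ell)$ of lengths $\ell=1,2,4,\dots$. Call $J$ *filled* if each of its $\ell^2$ consecutive half-open subintervals of length $1/\ell$ contains a point of $Y$. The maximal filled intervals are disjoint and cover $Y$. Define

$$S(Y)=\sum_{J\text{ maximal filled}}|J|^2.$$

From the definition, $S(Y)\le\min\{K,(R+2)^2\}$.

THEOREM 5.1. *In the normal family with variance 1 there are absolute constants $c,C>0$ such that, for every finite nonempty $Y\subset\mathbb R$,*

$$c\,S(Y)\le m^*(Y)\le\tfrac12\{B(Y;\mathbb R)+1\}\le C\,S(Y).$$

*The largest number of modes of a unit-variance normal mixture with means in $Y$ lies between the two middle terms.*

*Example* 5.1. For an integer $a\ge3$, place $j$ points in each of $[-a,-a+1)$, $[0,1)$ and $[a,a+1)$. Then $S(Y)=3$, so $B$ is bounded by an absolute constant. Lindsay's first bound is at least $3j-1$. For fixed $j$ and $k\le j$ we have $E_0[p_k]\sim a^k$ and $E_0[p_{k-1}(X)(X-y_K)]\sim-a^k$ as $a\to\infty$. So for large $a$ his second bound gives nothing below $j$ on an interval containing 0. The range bound is of order $a^2$.

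The lower bound in Theorem 5.1 needs two lemmas.

LEMMA 5.2. *If $\sigma\ge0$ is carried by $Y$, and $\sigma*\varphi\le1$ with equality at exactly $m\ge1$ points, then $m^*(Y)\ge m$.*

PROOF. Let $T$ be the set of points of equality and $Y'$ the support of $\sigma$. The mixture polynomial of $Y'$ is a polynomial in $\theta$ of degree $|Y'|$, so Theorem 2.1 gives $m\le|Y'|$. The vectors $(\varphi(y-t))_{y\in Y'}$, $t\in T$, are therefore linearly independent.

Let $Q$ be uniform on $T$, and put $\pi_y=\sigma\{y\}(Q*\varphi)(y)$. These numbers sum to 1. Take positive integer frequencies whose proportions tend to $\pi$. The corresponding estimators are carried by $[y_1,y_K]$, and any weak limit $Q'$ of them satisfies

$$0\le\sum_y\pi_y\log\frac{(Q'*\varphi)(y)}{(Q*\varphi)(y)}\le\sum_y\pi_y\left\{\frac{(Q'*\varphi)(y)}{(Q*\varphi)(y)}-1\right\}=\int\sigma*\varphi\,dQ'-1\le0.$$

Hence $Q'$ is carried by $T$, and $Q'*\varphi=Q*\varphi$ on $Y'$. Linear independence gives $Q'=Q$. The estimators thus converge to $Q$, and eventually have at least $m$ support points. □

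LEMMA 5.3. *Let $J$ be filled and of length $\ell$, and let $\rho$ be a continuous function with $\frac12\le\rho\le\frac32$. There is a measure $\sigma\ge0$ on $Y\cap J$ such that $\int T\,d\sigma=\int_JT\rho\,dx$ for all trigonometric polynomials $T$ of period $\ell$ with angular frequencies at most $\ell/4$.*

PROOF. Suppose such a $T$ is real and nonnegative on $Y\cap J$. On each of the subintervals of length $1/\ell$, its negative part $T^-$ is at most the integral of $|T'|$ over that subinterval. Bernstein's inequality in $L^1$ (Zygmund, 1959, Chapter X) gives

$$\int_JT^-\le\ell^{-1}\int_J|T'|\le\tfrac14\int_J|T|.$$

Thus $\int_JT^+\ge3\int_JT^-$, and so $\int_JT\rho\ge0$. Farkas' lemma now provides $\sigma$. □

This route to positive quadrature is standard; compare Mhaskar, Narcowich and Ward (2001). The use of a truncated periodic measure to create many modes, as below, is due to Kashyap and Krishnapur (2020) and Polyanskiy and Wu (2020). Here the nodes are prescribed, and the modes must be brought to a common height. For that we use the Poincaré–Miranda theorem (Kulpa, 1997): a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th coordinate is nonpositive on the lower $i$th face and nonnegative on the upper one.

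PROOF OF THEOREM 5.1. The middle inequality is (2.2). The statement about modes follows in the same way, since support points are modes of the gradient function.

*Upper bound.* Let $J$ be maximal filled, of length $\ell$, and let $J^+$ be the set of points at distance at most 2 from $J$. The dyadic parent of $J$ is not filled, so it contains a closed interval of length $1/(3\ell)$ free of observations. By (4.2) with $D=4\ell$,

$$B(Y;J^+)\le(16+144\pi^2)\ell^2.$$

The part of $A_1(Y)=[y_1,y_K]$ outside all the $J^+$ consists of at most $S(Y)$ intervals. Each lies in some $(y_k+2,y_{k+1}-2)$, where

$$E_\theta[(X-y_k)(X-y_{k+1})]=1-(\theta-y_k)(y_{k+1}-\theta)<0.$$

On each of them $B\le1$ by Theorem 2.1(c). By (2.1), $B$ is subadditive over a cover by intervals, and the upper bound follows.

*Lower bound, short intervals.* Suppose $n_0$ unit dyadic intervals meet $Y$. Choose at least $n_0/5$ points $z_i\in Y$ at mutual distances greater than 4, and put

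$$F(\theta)=\sum_i\eta_ie^{-(\theta-z_i)^2/2},\qquad\tfrac12\le\eta_i\le1.$$

At any $\theta$ the terms with $|\theta-z_i|\ge2$ total at most $2\sum_{j\ge0}e^{-(2+4j)^2/2}<0.3$. So the maximum of $F$ on $[z_i-2,z_i+2]$ is below 1 when $\eta_i=\frac12$ and at least 1 when $\eta_i=1$, while $F<1$ outside these disjoint intervals. By the Poincaré–Miranda theorem all the maxima equal 1 for some $\eta$. Lemma 5.2 gives, for any $\ell_0$,

$$m^*(Y)\ge\frac{n_0}5\ge\frac1{5\ell_0}\sum_{|J|<\ell_0}|J|^2,\tag{5.1}$$

where the sum runs over maximal filled intervals.

*Lower bound, long intervals.* Let $\ell_0$ be a large absolute constant. All $O$-constants below are absolute. Consider a maximal filled $J$ of length $\ell\ge\ell_0$, and use its midpoint as origin. Put $m=\lfloor\ell^2/1000\rfloor$, $\varepsilon=e^{-\ell^2/1000}$ and $t_j=j\ell/m$. Call $\{|\theta-t_j|\le\ell/(2m)\}$ the $j$th *cell*. The Fejér kernels

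$$k_j(\theta)=\left\{\frac{\sin(m\pi(\theta-t_j)/\ell)}{m\sin(\pi(\theta-t_j)/\ell)}\right\}^2,\qquad j\bmod m,$$

sum to 1 and have angular frequencies below $\omega=2\pi m/\ell\le\ell/150$. Also $k_j(t_j)=1$, and $k_j\ge4/\pi^2>0.4$ on the $j$th cell.

Call a cell *active* if it lies in $[-\ell/8,\ell/8]$. There are at least $m/4-2$ active cells. Let $\eta_j$ range over $[0,\frac32]$ for active cells, put $\eta_j=0$ for the other residues, and set

$$G_\eta=1+\varepsilon\Bigl(\sum_j\eta_jk_j-1\Bigr).$$

Then

$$G_\eta\le1-\varepsilon/10\ \text{ on the $j$th cell if }\eta_j=0,\qquad G_\eta(t_j)=1+\varepsilon/2\ \text{ if }\eta_j=\tfrac32.\tag{5.2}$$

Since $|G_\eta-1|\le\varepsilon$, the trigonometric polynomial $\rho_\eta$ with $\rho_\eta*\varphi=G_\eta$ satisfies $|\rho_\eta-1|\le2m\varepsilon e^{\omega^2/2}\le\frac12$. Apply Lemma 5.3 to $\rho_\eta$ at each vertex of the box of $\eta$'s, and interpolate multilinearly. As $\rho_\eta$ is affine in $\eta$, this gives measures $\sigma_\eta\ge0$ which satisfy the conclusion of the lemma and depend continuously on $\eta$.

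Extend $\sigma_\eta$ with period $\ell$. Its Fourier coefficients are at most $\frac32$ in modulus, and agree with those of $\rho_\eta$ up to frequency $\ell/4$. Hence, uniformly,

$$\sigma_\eta*\varphi=G_\eta+O(e^{-\ell^2/32}).$$

In particular $\sigma_\eta$ gives mass $O(1)$ to every unit interval.

Now restrict $\sigma_\eta$ to $[-\ell/4,\ell/4]$. Add these restrictions over all maximal filled $J$ with $|J|\ge\ell_0$, each with its own parameters. Call the sum $\sigma$, and put $F=\sigma*\varphi$. The measure $\sigma$ is carried by $Y$ and also gives mass $O(1)$ to unit intervals. For such measures, the mass at distance at least $s\ge1$ from $\theta$ contributes $O(e^{-s^2/2})$ to the convolution at $\theta$. Calling $[-3\ell/8,3\ell/8]$ the *core* of $J$, we obtain

$$\begin{aligned}F&=G_\eta+O(e^{-\ell^2/128})&&\text{on the active cells of }J,\\F&\le G_\eta+O(e^{-\ell^2/128})&&\text{on the core of }J,\\F&=O(e^{-\ell_0^2/128})&&\text{outside all the cores.}\end{aligned}$$

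For large $\ell_0$ the first two errors are below $\varepsilon/20$, and the last quantity is below 1. By (5.2), $F<1$ off the active cells. On the $j$th active cell the maximum of $F$ is below 1 when $\eta_j=0$ and above 1 when $\eta_j=\frac32$, whatever the other parameters. The Poincaré–Miranda theorem, applied to all the parameters at once, makes all these maxima equal to 1. A point lies in at most two active cells, so Lemma 5.2 gives

$$m^*(Y)\ge\sum_{|J|\ge\ell_0}\left(\tfrac18\lfloor|J|^2/1000\rfloor-1\right)\ge c'\sum_{|J|\ge\ell_0}|J|^2$$

with an absolute $c'>0$. Together with (5.1) this proves the theorem. □

**6. Further problems.** We have shown that $B$ is attained when the sets $A_r\cap I$ are connected, and that in the normal family it is always attained on $\mathbb R$ up to a constant factor. We do not claim exact attainment in general. It would be useful to know whether a constant factor suffices in every exponential family.

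Theorem 5.1 concerns the least favorable frequencies, and the estimator from a random sample may have far fewer than $m^*(Y)$ support points. Finally, (2.2) does not count support points on the boundary of the parameter space, which can occur in discrete families.

## APPENDIX

PROOFS OF THEOREM 2.1 AND LEMMA 4.1. The quantities $Z$ and $B$ are the suprema of their values on compact subintervals. We therefore take $I$ compact.

We first prove a general comparison principle. Let $\mathcal E$ be a finite-dimensional affine space. Let $H(\theta,u)$ be smooth in $\theta\in\Omega$ and affine in $u\in\mathcal E$, and write $H_j=\partial^jH/\partial\theta^j$. For $r\ge1$ and $P\subset\mathcal E$ define

$$\Phi_r(\theta)=\{u\in\mathcal E:H_j(\theta,u)=0\text{ for }0\le j<r\},$$

$$C_r(P)=\{\theta\in I:\Phi_r(\theta)\cap P\ne\emptyset\},\qquad\chi(P)=\sum_{r\ge1}\operatorname{comp}C_r(P).$$

Call a compact convex polytope $P$ with nonempty interior *admissible* if it has the following property for all $r$ and $\theta\in I$. Whenever $\Phi_r(\theta)\cap P$ contains two points, $\Phi_r(\theta)$ has codimension $r$ and meets the interior of $P$.

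In Lemmas A to D we assume:

1. $\gamma$ is a continuous function from a polytope $P_1$ to $[0,1]$, and $P_c=\{\gamma\le c\}$.
2. For $0<c\le1$, $P_c$ is an admissible polytope, and $\gamma<c$ on its interior.
3. $C_r(P_1)$ is empty for large $r$.

For $\theta\in C_r(P_1)$ put

$$\tau_r(\theta)=\min\{\gamma(u):u\in\Phi_r(\theta)\cap P_1\}.$$

Then $C_r(P_c)=\{\tau_r\le c\}$, and $\tau_{r+1}\ge\tau_r$ where both are defined.

LEMMA A. *$\tau_r$ is continuous on $C_r(P_1)$.*

PROOF. Lower semicontinuity follows from compactness. Let $\theta\to t$ in $C_r(P_1)$. If $\Phi_r(t)\cap P_1$ is a single point, the minimizers at $\theta$ converge to it. Otherwise, by admissibility and convexity, $\Phi_r(t)$ contains interior points $u$ of $P_1$ with $\gamma(u)$ arbitrarily close to $\tau_r(t)$. The $r$ equations have full rank at $t$, so each such $u$ is a limit of points of $\Phi_r(\theta)$. This gives upper semicontinuity. □

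LEMMA B. *Let $c>0$ and $t\in I$. If $\Phi_r(t)\cap P_c=\{u^*\}$, then no $\theta\ne t$ sufficiently near $t$ belongs to $C_{r+1}(P_c)$.*

PROOF. Let $\Lambda_\theta$ be the linear part of the map $u\mapsto(H_0,\dots,H_{r-1})(\theta,u)$. The cone generated by $P_c-u^*$ is closed, because $P_c$ is a polytope, and it meets the kernel of $\Lambda_t$ only at 0. So there is $\eta>0$ with $|\Lambda_\theta v|\ge\eta|v|$ for all $v$ in this cone and all $\theta$ near $t$.

By assumption 3, $H(\cdot,u^*)$ has a zero of finite order $k\ge r$ at $t$. Suppose $u\in\Phi_{r+1}(\theta)\cap P_c$. The first $r$ equations give

$$\eta|u-u^*|\le|(H_0,\dots,H_{r-1})(\theta,u^*)|=O(|\theta-t|^{k-r+1}).$$

The last equation then gives $H_r(\theta,u^*)=O(|\theta-t|^{k-r+1})$. But $H_r(\theta,u^*)$ is asymptotic to a nonzero multiple of $(\theta-t)^{k-r}$. These two statements are incompatible for $\theta\ne t$ near $t$. □

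LEMMA C. *Suppose $c=\tau_r(t)>0$, and $C_r(P_c)$ contains an open interval around $t$. Then $\tau_{r+1}(t)=c$, and $t$ is a strict local minimum of $\tau_{r+1}$ on its domain.*

PROOF. Since $\gamma<c$ on the interior of $P_c$, the set $\Phi_r(t)$ misses that interior. By admissibility $\Phi_r(t)\cap P_c$ is a single point $u^*$. In view of Lemma B it suffices to prove $H_r(t,u^*)=0$.

By separation, there is an affine function $\lambda$ which vanishes on $\Phi_r(t)$ and is positive on the interior of $P_c$. It has the form

$$\lambda(u)=\sum_{j<r}a_jH_j(t,u).$$

Suppose $a_{r-1}=0$. Then $r\ge2$, and $\Phi_{r-1}(t)$ also misses the interior of $P_c$, so it meets $P_c$ only in $u^*$. Lemma B then makes $t$ isolated in $C_r(P_c)$, contrary to hypothesis. Hence $a_{r-1}\ne0$.

For $\theta$ near $t$ choose $u_\theta\in\Phi_r(\theta)\cap P_c$. By compactness $u_\theta\to u^*$ as $\theta\to t$. Taylor expansion about $\theta$ gives $H_j(t,u_\theta)=O(|t-\theta|^2)$ for $j<r-1$, and

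$$H_{r-1}(t,u_\theta)=(t-\theta)\{H_r(t,u^*)+o(1)\}.$$

Therefore

$$0\le\lambda(u_\theta)=(t-\theta)\{a_{r-1}H_r(t,u^*)+o(1)\}.$$

Since $t-\theta$ takes both signs, $H_r(t,u^*)=0$. □

A *marking* of $P$ is a sequence $U$ of finite sets $U_r\subset C_r(P)$ such that no two points of $U_r$ lie in the same component of $C_r(P)$. Its *size* is $\sum|U_r|$, and its *height* is $\sum r|U_r|$. The supremum of the sizes is $\chi(P)$.

LEMMA D. *For every marking $U$ of $P_0$ there is a marking $U'$ of $P_1$ of the same size, such that either $U'=U$ or $U'$ has greater height. In particular $\chi(P_0)\le\chi(P_1)$.*

PROOF. We construct finite sets $V_r$ of strict local minima of $\tau_r$ at which $\tau_r>0$, beginning with $V_1=\emptyset$. Since $\tau_r=0$ on $U_r$, the sets $U_r$ and $V_r$ are disjoint.

Let $s<s'$ be neighboring points of $U_r\cup V_r$ in the same component of $C_r(P_1)$. By Lemma A, $\tau_r$ attains a maximum on $[s,s']$. This maximum exceeds both end values. Indeed, if both ends are in $U_r$, they lie in different components of $\{\tau_r=0\}$. Otherwise an end with the larger value belongs to $V_r$ and is a strict local minimum.

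Choose one maximizing point in each such interval $(s,s')$, and let these points form $V_{r+1}$. Lemma C shows that they have the required property. By assumption 3 the process stops.

Form $U'_r$ by keeping one point of $U_r\cup V_r$ in each component of $C_r(P_1)$ which that set meets. Then

$$|U'_r|=|U_r|+|V_r|-|V_{r+1}|.$$

Summing, we find that the size is unchanged and that the height increases by $\sum|V_r|$. If all the $V_r$ are empty, then $U'=U$. □

We apply Lemma D to two families of polytopes.

*Boxes.* Let $N\subset\mathbb R$ be finite, let $\mathcal E=\mathbb R^N$, and put $H(\theta,u)=\sum_{x\in N}u_xf_\theta(x)-1$. By (2.3), $\Phi_r(\theta)$ is given by the equations

$$\sum_{x\in N}u_xf_\theta(x)x^j=E_\theta[X^j],\qquad0\le j<r.\tag{I.1}$$

Every coordinate box with nonempty interior is admissible. To see this, note that two distinct solutions of (I.1) in the box differ in at least $r+1$ coordinates, by Vandermonde's determinant. At their midpoint these coordinates lie strictly between their bounds, and the corresponding columns of (I.1) have rank $r$. We may therefore move the other coordinates slightly inward and restore (I.1) by a small change in these ones.

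Let $P_0\subset P_1$ be boxes, the second with nonempty interior. Put $P_c=(1-c)P_0+cP_1$, and let $\gamma(u)$ be the least $c\in[0,1]$ with $u\in P_c$. Then $\gamma$ is the maximum of 0 and finitely many affine functions, one for each face that moves, and assumptions 1 and 2 hold. So Lemma D applies to any such pair for which assumption 3 holds.

For nonempty $T\subset N$ let $P(T)$ be the box given by $0\le u_x\le\max_{\theta\in I}1/f_\theta(x)$ for $x\in T$, and $u_x=0$ otherwise. By (I.1),

$$C_1(P(T))=I,\qquad C_{r+1}(P(T))=A_r(T)\cap I,\qquad\chi(P(T))=1+B(T;I).\tag{I.2}$$

*Part* (d). Take $N=Y'$ and compare $P(Y)$ with $P(Y')$.

*Parts* (b) *and* (c). Let $p$ be the polynomial in (c), or let $p=p_K$ and $k=K$ for (b). Let $N$ consist of $Y$ and the roots of $p$. Let $P_1$ be the box given by $|u_x|\le L$ at the roots of $p$ and $0\le u_x\le L$ at the other points. For large $L$ it contains $P(Y)$. It also contains, for every $\theta\in I$, the solution of (I.1) with $r=k$ which is carried by the roots. Hence $C_r(P_1)=I$ for $r\le k$.

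In case (c), a point of $\Phi_{k+1}(\theta)\cap P_1$ would give $E_\theta[p]=\sum u_xf_\theta(x)p(x)\ge0$. So $C_{k+1}(P_1)$ is empty and $\chi(P_1)=k$.

In case (b), $\theta\in C_{K+j}(P_1)$ implies $E_\theta[X^ip_K]=0$ for $i<j$, so that $M$ has a zero of order at least $j$ at $\theta$. Also $C_{2K+1}(P_1)$ is empty, because $E_\theta[p_K^2]>0$. Thus $\chi(P_1)\le K+Z(M;I)$.

In both cases Lemma D and (I.2) give the assertion.

*Part* (a). By (d) we may discard the points with $w_k=0$, and so assume that all $w_k>0$. If $K=1$, then (2.3) identifies $A_r(Y)$ with the set of zeroes of $F'_w$ of order at least $r$, and equality holds. Let $K\ge2$. For $u\in\mathbb R^K$ put

$$\Psi_u(\theta)=\sum_ku_kw_kf_\theta(y_k).$$

Take $\mathcal E=\{u:\sum u_k=1\}$ and $H(\theta,u)=\Psi'_u(\theta)$. For $0\le c\le1$ let $P_c$ be the set of $u\in\mathcal E$ at which all the linear forms

$$u_{k+1}-(1-c)u_k,\qquad u_k-(1-c)u_{k+1},\qquad1\le k<K,\tag{I.3}$$

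are nonnegative. Then $P_1$ is the unit simplex, $P_0$ is its barycenter, and for $c<1$ all coordinates are positive on $P_c$. These are the sublevel sets of the function

$$\gamma(u)=1-\min_k\min\{u_k/u_{k+1},\,u_{k+1}/u_k\},$$

extended by the value 1 on the boundary of the simplex. It is continuous, since $(1-\gamma(u))^{K-1}\le\min_ku_k/\max_ku_k$. For $c>0$ the interior of $P_c$ is the set where all the forms (I.3) are positive. It contains the barycenter, and $\gamma<c$ on it.

By (2.3), $C_r(P_1)=A_r(Y)\cap I$. So assumption 3 holds and $\chi(P_1)=B(Y;I)$. The zeroes of the analytic function $F'_w$ have finite order and are isolated, so $\chi(P_0)=Z(F'_w;I)$. It remains to check that $P_c$ is admissible for $c>0$.

Suppose $u\pm v\in\Phi_r(\theta)\cap P_c$ with $v\ne0$. We group indices into blocks. If $c<1$, join $k$ and $k+1$ whenever one of their two forms (I.3) vanishes at $u$. If $c=1$, the blocks are the singletons $\{k\}$ with $u_k>0$. Let $n$ be the number of blocks, and let $\mathcal V\subset\mathbb R^K$ be the $n$-dimensional space spanned by the restrictions of $u$ to the blocks. This is the space on which all the forms that vanish at $u$ vanish. Those forms are nonnegative at $u\pm v$, so they vanish at $v$. Hence $v\in\mathcal V$.

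Consider the linear map

$$\Lambda z=(\Psi_z(\theta),\Psi'_z(\theta),\dots,\Psi_z^{(r)}(\theta)).$$

Up to an invertible triangular transformation, its coordinates are $\sum_kz_kw_kf_\theta(y_k)y_k^j$, $0\le j\le r$. Its rank on $\mathcal V$ is $m=\min\{n,r+1\}$. Otherwise some nonzero polynomial of degree less than $m$ would have mean zero on each block, under the positive weights $u_kw_kf_\theta(y_k)$. It would then have a root in each of the $n$ disjoint intervals spanned by the blocks, which is impossible.

The vectors $u$ and $v$ are independent, since their coordinate sums are 1 and 0. Both are mapped by $\Lambda$ to multiples of $(1,0,\dots,0)$. So $\Lambda$ is not injective on $\mathcal V$. It follows that $n>r+1$ and that $\Lambda$ maps $\mathcal V$ onto $\mathbb R^{r+1}$. The last $r$ coordinates of $\Lambda$ are thus independent linear forms. They vanish at $u$, so they remain independent on $\{\sum z_k=0\}$. Hence $\Phi_r(\theta)$ has codimension $r$ in $\mathcal E$.

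Let $\mathbf 1=(1,\dots,1)$, and choose $z\in\mathcal V$ with $\Lambda z=\Lambda\mathbf 1$. For small $\varepsilon>0$ the vector $u+\varepsilon(\mathbf 1-z)$ has the same image under $\Lambda$ as $u$, and it makes all the forms (I.3) positive. Rescaled to have sum 1, it is a point of $\Phi_r(\theta)$ interior to $P_c$. So $P_c$ is admissible, and Lemma D gives $Z(F'_w;I)\le B(Y;I)$.

Finally, suppose each $A_r(Y)\cap I$ is connected or empty, and that $B(Y;I)>0$. Then $B(Y;I)$ is the largest $r$ for which this set is nonempty. By (2.3), some $w\ge0$ gives a zero of that order. This completes the proof of Theorem 2.1. □

PROOF OF LEMMA 4.1. Let $\theta\in A_r(N)$ with $N\subset O$ finite, and let $\pi$ be a matching distribution. Let $p\ne0$ have degree at most $r$ and be nonnegative on $O$. Then $E_\theta[p]\ge0$. If equality held, $p$ would have a multiple zero at each support point of $\pi$, because $O$ is open. The square of the monic polynomial with those points as simple roots would then have degree at most $r$ and expectation zero. This is impossible, since $\nu$ has infinite support. Hence $A_r(N)\subset A_r(O)$.

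Conversely, let $\theta\in A_r(O)$. By separation, $(E_\theta X,\dots,E_\theta X^r)$ is interior to the convex hull of $\{(x,\dots,x^r):x\in O\}$. It is therefore interior to the hull of finitely many of these points. So a neighborhood of $\theta$ lies in some $A_r(N)$, and every compact subset of $A_r(O)$ lies in a single $A_r(N)$.

To prove the inequality we may assume that its right side is finite. Then $A_r(O)\cap I$ is empty for large $r$. Consider all finite $N$ with $Y\subset N\subset O$, and all markings of $P(N)$ of size $1+B(Y;I)$. This size is finite by Theorem 2.1(b), and such markings exist for $N=Y$. Their heights are bounded, so we may choose $N$ and a marking $U$ of greatest height.

By Lemma D for boxes, $U$ is a marking of $P(N')$ for every finite $N'$ with $N\subset N'\subset O$. If two points of $U_{r+1}$ lay in one component of $A_r(O)\cap I$, the interval between them would lie in some $A_r(N')$, which contradicts this. Thus $|U_{r+1}|\le\operatorname{comp}(A_r(O)\cap I)$ for $r\ge1$. Since $|U_1|\le1$, summation proves the lemma. □
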